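# Constrained Error Bounds of Sharp Order 7/2 for a Cubic Equation on a Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** At a critical solution of a constrained equation, the Lipschitzian error bound fails, and one has to look for a Hölderian one. For a single polynomial equation on a polyhedron, order 2 is always available in the quadratic case, whereas for quartics the required order can grow exponentially with the number of variables. We settle the cubic case. At feasible points near any solution, the residual is at least a positive constant times the distance to the solution set raised to the power 7/2. No regularity is assumed. The order, unlike the constant, depends neither on the dimension nor on the constraints, and it cannot be lowered in six or more variables. If the cubic is nonnegative on the polyhedron, as in minimization problems, the sharp order is 3. In this case the bound holds on the whole polyhedron, with the distance capped at 1. Both results extend to functions that are cubic on each of finitely many polyhedra.

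**Keywords** Constrained equation · Hölderian error bound · critical solution · cubic polynomial · Łojasiewicz exponent · growth condition

**Mathematics Subject Classification (2020)** 49J53 · 90C23 · 90C31 · 14P10

## 1 Introduction

This paper asks how much of a constrained error bound survives at a critical solution. Given a set $\Omega\subset\mathbb R^n$ and a function $f:\mathbb R^n\to[0,\infty)$, consider the problem

$$f(u)=0\quad\text{s.t.}\quad u\in\Omega, \tag{1}$$

with solution set $U:=f^{-1}(0)\cap\Omega$. Adapting the terminology of Fischer, Izmailov, and Jelitte [9], we say that $f$ provides a *local $\Omega$-error bound of order $\alpha\ge1$* at $u^*\in U$ if, for some $c,\varepsilon>0$,

$$c\,\operatorname{dist}[u,U]^{\alpha}\le f(u)\quad\text{for all }u\in\Omega\cap(u^*+\varepsilon\mathbb B). \tag{2}$$

As in [9], two choices of $f$ are of main interest. The first is $f=\|F\|$ for an equation $F(u)=0$. The second is $f=f_0-f_*$ on $\Omega$, where $f_*$ is the minimal value of an objective $f_0$ on $\Omega$. Then (2) is a growth condition, which for $\alpha=1$ describes weak sharp minima [6]. We refer to [19] for the uses of such estimates.

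The case $\alpha=1$ is governed by first derivatives. For smooth unconstrained equations, it is equivalent to noncriticality of $u^*$ in the sense of Izmailov, Kurennoy, and Solodov [12]. With constraints, it holds exactly when $\ker F'(u^*)$ contains no nonzero normal to $U$ relative to $\Omega$ [9, Theorem 4]. We call a solution *critical* if (2) fails for $\alpha=1$. At such solutions, the results of [9, 12] give no estimate of the distance to $U$.

For polynomial data, the Łojasiewicz inequality ensures that (2) holds with some $\alpha$, see [17]. One would like to name $\alpha$ in advance, whatever the size of the problem and however degenerate the solution. Consider one polynomial equation $F(u)=0$ on a polyhedron. If $F$ is affine, Hoffman's theorem [10] gives $\alpha=1$. If $F$ is quadratic, one can take $\alpha=2$. This was shown by Luo and Pang [17] when $F\ge0$ on $\Omega$, and by Luo and Sturm [18] in general. For quartics, no such result is possible. Indeed, in the well-known example (cf. [15])

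$$F(u)=\sum_{i=1}^{n-1}(u_{i+1}-u_i^2)^2+u_n^4, \tag{3}$$

the only zero is the origin, and the curve $u_i=t^{2^{i-1}}$ shows that $\alpha\ge2^{n+1}$.

This leaves degree three. The general estimates [3, 7, 16] grow at least exponentially in $n$. For instance, [7] yields the order $3\cdot6^{n-1}$ for an unconstrained cubic. Better results are available for convex systems [21, 22] and for the trust region subproblem [13], but they do not cover general cubics, and we know of no earlier dimension-independent order for them. We prove the third row of the following table, which lists the smallest order valid for all $n$ and all polyhedra $\Omega$.

| Degree of $F$ | $F\ge0$ on $\Omega$ | No sign condition |
|:--:|:--:|:--:|
| 1 | 1 | 1 |
| 2 | 2 | 2 |
| **3** | **3** | **7/2** |
| $\ge 4$ | none | none |

In particular, the order for a cubic equation can exceed the degree, but only by $1/2$.

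Cubics are known to be special in other respects. A cubic that is bounded below on a nonempty polyhedron attains its infimum there [2, 14], and our result of order 3 is a quantitative version of this fact. Moreover, the local minimizers of a cubic form a convex set [1]. The elementary observation behind this is used in Section 3.3.

Section 2 collects facts on curves in polyhedra. The main results are in Section 3. In Section 3.1, we estimate the residual and the distance to $U$ by first and second derivatives. Section 3.2 derives the error bound of order 7/2 and shows that it is sharp, and Section 3.3 treats nonnegative cubics. Section 4 gives a criterion for third-order growth at isolated solutions of smooth scalar equations and examines the role of our assumptions. Piecewise cubic equations and complementarity constraints are the subject of Section 5.

We close the introduction with notation and standing assumptions. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{dist}[u,\emptyset]:=\infty$. The symbols $o$ and $O$ refer to $t\downarrow0$ unless another variable is indicated. A *cubic* is a real polynomial of degree at most three. Unless stated otherwise, $F:\mathbb R^n\to\mathbb R$ is a cubic, $f:=|F|$, and

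$$\Omega=\{u\in\mathbb R^n\mid \ell_i(1,u)\ge0,\ i=1,\dots,N\} \tag{4}$$

is a nonempty polyhedron, where the $\ell_i$ are linear forms on $\mathbb R^{1+n}$. The case $\Omega=\mathbb R^n$ is included. Constants and neighborhoods may depend on all the data, and we do not estimate them.

## 2 Preliminaries

As is customary for Łojasiewicz inequalities, we test estimates along curves.

**Definition 1 (Puiseux curve)** A *Puiseux curve* in a finite-dimensional Euclidean space is a mapping given, for small $t>0$, by an absolutely convergent series

$$z(t)=\sum_{p\in E}t^pz_p,\qquad E=\{k/d\mid k\in\mathbb Z,\ k\ge k_0\},$$

with integers $d\ge1$ and $k_0\le0$. For $\gamma\ge0$, its *truncation* and its *tail* are

$$z_{\le\gamma}(t):=\sum_{p\le\gamma}t^pz_p,\qquad z_{>\gamma}(t):=z(t)-z_{\le\gamma}(t).$$

Since $E$ is discrete, $z_{>\gamma}(t)=o(t^\gamma)$. Also, $z(t)=o(t^\gamma)$ holds if and only if $z_p=0$ for all $p\le\gamma$. For curves that stay bounded as $t\downarrow0$, we take $k_0=0$. Replacing $t$ by a positive rational power of $t$ gives another Puiseux curve.

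**Lemma 1** *Let $S\subset(0,1)\times\mathbb R^n$ be semialgebraic, and suppose that for each $t\in(0,1)$ there is some $u$ with $(t,u)\in S$. Then there is a Puiseux curve $u(\cdot)$ with the following properties:*

a) *$(t,u(t))\in S$ for all small $t>0$.*

b) *If $\varphi$ is a semialgebraic function with $\varphi(u(t))>0$ for all small $t>0$, then $\varphi(u(t))/t^\rho$ has a finite positive limit for some rational $\rho$.*

*Proof* By semialgebraic choice [8, Chapter 6, Section 1], $u(t)$ can be selected as a semialgebraic function of $t$. Every semialgebraic function on $(0,1)$ is given near $0$ by an algebraic, hence convergent, Puiseux series [4, Section 3.3]. Apply this to the components of $u(\cdot)$ and to $\varphi(u(\cdot))$. □

All sets and functions to which we apply this lemma are semialgebraic by the Tarski–Seidenberg theorem.

A curve in a polyhedron remains there if it is truncated, or if its coefficients are multiplied by positive numbers. This is where polyhedrality enters.

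**Lemma 2** *Let $u(\cdot)$ be a Puiseux curve with $u(t)\in\Omega$ for small $t>0$, and write $(1,u(t))=\sum_{p\in E}t^pz_p$. Then the following statements hold:*

a) *The set $\{i\mid\ell_i(1,u(t))=0\}$ is the same for all small $t>0$.*

b) *For each $\gamma\ge0$, we have $u_{\le\gamma}(t)\in\Omega$ for all small $t>0$.*

c) *For each bounded family of positive numbers $(\theta_p)_{p\in E}$, we have $\theta_0^{-1}\sum_{p\in E}\theta_pt^pz_p\in\{1\}\times\Omega$ for all small $t>0$.*

*Proof* For each $i$, the series $\sum_pt^p\ell_i(z_p)$ is either zero or has a positive leading coefficient. This gives a). The same alternative holds after truncation and after multiplication of the coefficients by positive numbers. Since the first component of $z_p$ is $1$ for $p=0$ and $0$ otherwise, b) and c) follow. □

Next, we homogenize $F$. Let $T$ be the symmetric trilinear form on $\mathbb R^{1+n}$ such that, for $z=(1,u)$ and $\hat v=(0,v)$,

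$$F(u)=T(z,z,z),\qquad F'(u)v=3T(z,z,\hat v),\qquad F''(u)[v,v]=6T(z,\hat v,\hat v). \tag{5}$$

Finally, for $u\in\Omega$, let

$$L_\Omega(u):=\{v\in\mathbb R^n\mid \ell_i(0,v)=0\text{ whenever }\ell_i(1,u)=0\}.$$

This is the largest subspace contained in the tangent cone to $\Omega$ at $u$. If $v\in L_\Omega(u)$, then $u+sv\in\Omega$ for all real $s$ close to $0$.

**Definition 2 (Stationarity measures)** For $u\in\Omega$, put

$$g(u):=\max_{v\in L_\Omega(u)\cap\mathbb B}F'(u)v,\qquad h(u):=\max_{v\in L_\Omega(u)\cap\mathbb B}\big(-F''(u)[v,v]\big).$$

Both numbers are nonnegative, and both vanish at a local minimizer of $F$ on $\Omega$.

## 3 Main Results

The following lemma is the core of the paper. If a curve satisfies the first- and second-order necessary conditions for a minimum of a cubic form accurately enough, then a truncation of the curve consists of exact zeros. We often omit the argument $t$.

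**Lemma 3** *Let $T$ be a symmetric trilinear form on a finite-dimensional Euclidean space $V$, and let $z(t)=\sum_{p\in E}t^pz_p$ be a bounded Puiseux curve in $V$. Suppose that*

$$T(z,z,z)\ge-o(t^3),\qquad \max_{\|w\|\le1}|T(z,z,w)|=o(t^{9/4}),\qquad \min_{\|w\|\le1}T(z,w,w)\ge-o(t^{3/2}). \tag{6}$$

*Then $T(z,z,z)=o(t^3)$, and $T(z_{\le1},z_{\le1},z_{\le1})=0$ for all $t>0$.*

*Proof* Choose $\nu=\nu(t)\ge0$ with $\nu=o(t^{3/2})$ and $T(z,w,w)\ge-\nu\|w\|^2$ for all $w\in V$. Define a seminorm by

$$\|w\|_t^2:=T(z,w,w)+2\nu\|w\|^2 .$$

Each eigenvalue $\lambda$ of the bilinear form $T(z,\cdot,\cdot)$ satisfies $|\lambda|\le\lambda+2\nu$. Hence, the Cauchy–Schwarz inequality in an eigenbasis gives

$$|T(z,w,w')|\le\|w\|_t\|w'\|_t\quad\text{for all }w,w'\in V. \tag{7}$$

Call a number $\gamma\in[3/4,3/2]$ *admissible* if

$$\|z_{>\gamma}\|_t^2=o(t^3)\qquad\text{and}\qquad\|z_r\|_t^2=O(t^{3-2\gamma})\quad\text{for all }r\in E,\ r\le\gamma. \tag{8}$$

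Since $z$ is bounded, $\|\cdot\|_t$ is bounded by a fixed multiple of $\|\cdot\|$. Therefore, $3/2$ is admissible. In Steps 1 and 2, we fix an admissible $\gamma$ and show that

$$\beta:=\frac{3-\gamma}{2}\in\Big[\frac34,\frac98\Big]$$

is admissible too.

*Step 1.* Let $p\in E$ be such that

$$\|z_q\|_t^2=o(t^\gamma)\quad\text{for all }q\in E,\ q<p, \tag{9}$$

and put

$$y:=z_{>\gamma}=o(t^\gamma),\qquad w:=\sum_{q\ge p}t^qz_q=O(t^p).$$

We claim that

$$\|w\|_t^2+|T(z,z,z)|=o(t^{\gamma+2p}+t^3). \tag{10}$$

For $q,q'<p$, relations (7) and (9) give $T(z,z_q,z_{q'})=o(t^\gamma)$. Thus, the coefficients $T(z_r,z_q,z_{q'})$ of this series vanish for $r\le\gamma$. Consequently, $T(z_r,z-w,z-w)=0$, that is,

$$T(z_r,w,w)=2T(z,z_r,w)-T(z,z,z_r)\quad\text{for all }r\le\gamma. \tag{11}$$

Multiply (11) by $t^r$ and sum over $r\le\gamma$. Since $\sum_{r\le\gamma}t^rz_r=z-y$, rearranging yields

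$$\|w\|_t^2+T(z,z,z)=T(y,w,w)+2\nu\|w\|^2+2T(z,z,w)+T(z,z,y)-2T(z,y,w). \tag{12}$$

We estimate the terms on the right:

- As $\gamma\le3/2$, the first two terms are $o(t^{\gamma+2p})$.
- The third term is $o(t^{9/4+p})$ by (6), and $t^{9/4+p}\le t^{(3+\gamma)/2+p}\le\frac12(t^{\gamma+2p}+t^3)$ for $t\le1$.
- The fourth term is $o(t^{9/4+\gamma})$, which is $o(t^3)$ because $\gamma\ge3/4$.
- By (7) and (8), the last term is at most $\frac12\|w\|_t^2+2\|y\|_t^2=\frac12\|w\|_t^2+o(t^3)$.

On the left, $T(z,z,z)\ge|T(z,z,z)|-o(t^3)$ by (6). This proves (10).

*Step 2.* Suppose that (9) holds and $p\le\beta$. Then $\gamma+2p\le3$, so (10) gives $\|w\|_t=o(t^{\gamma/2+p})$. For $r\le\gamma$, we obtain from (11) and (6)–(8) that

$$T(z_r,w,w)=O(t^{3/2-\gamma})\,o(t^{\gamma/2+p})+o(t^{9/4})=o(t^{\beta+p})+o(t^{9/4})=o(t^{2p}),$$

where $p\le\beta\le9/8$ was used. The coefficient of $t^{2p}$ on the left is $T(z_r,z_p,z_p)$, which must therefore vanish. Since this is true for all $r\le\gamma$, we get $T(z,z_p,z_p)=o(t^\gamma)$, and hence $\|z_p\|_t^2=o(t^\gamma)$. In other words, (9) also holds for the successor of $p$ in $E$.

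Condition (9) is vacuous for $p=0$. By finite induction, it holds for the smallest $p\in E$ with $p>\beta$. For this $p$, we have $w=z_{>\beta}$ and $\gamma+2p>3$. Thus, (10) gives

$$\|z_{>\beta}\|_t^2=o(t^3)\qquad\text{and}\qquad T(z,z,z)=o(t^3).$$

The second relation is the first assertion of the lemma. The first relation, together with (9) and $\gamma=3-2\beta$, shows that $\beta$ is admissible.

*Step 3.* Iterating $\gamma\mapsto(3-\gamma)/2$ from $3/2$, we see that all the numbers

$$\gamma_k=1+\tfrac12\big(-\tfrac12\big)^k,\qquad k=0,1,2,\dots,$$

are admissible. For large even $k$, the interval $(1,\gamma_k]$ contains no element of $E$. Hence, $y:=z_{>1}$ satisfies $\|y\|_t^2=o(t^3)$, and also $y=o(t)$. It follows that

$$T(z_{\le1},z_{\le1},z_{\le1})=T(z,z,z)-3T(z,z,y)+3T(z,y,y)-T(y,y,y)=o(t^3).$$

The left-hand side is a finite linear combination of powers of $t$ with exponents at most $3$. Therefore, it vanishes identically. □

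### 3.1 An Estimate by First and Second Derivatives

Lemma 3 leads to an inequality of Łojasiewicz type with universal exponents.

**Theorem 1** *Let $F$ be a cubic, $\Omega$ a polyhedron, and $u^*\in U$. Then there are $C,\varepsilon>0$ such that*

$$F(u)+\operatorname{dist}[u,U]^3\le C\big(g(u)^{4/3}+h(u)^2\big) \tag{13}$$

*for all $u\in\Omega\cap(u^*+\varepsilon\mathbb B)$ with $F(u)\ge0$.*

*Proof* Denote the left-hand side of (13) by $\varphi(u)$, and assume that the assertion is false. Then, for each $t\in(0,1)$, there is $u\in\Omega$ with

$$\|u-u^*\|\le t,\qquad F(u)\ge0,\qquad g(u)^{4/3}+h(u)^2<t\,\varphi(u).$$

Lemma 1 provides a Puiseux curve $u(\cdot)$ of such points. Along it, $\varphi$ is positive and tends to $0$. After replacing $t$ by a positive rational power of $t$, we may assume that $\varphi(u(t))/t^3$ has a finite positive limit. Then

$$0\le F(u(t))=O(t^3),\qquad g(u(t))=o(t^{9/4}),\qquad h(u(t))=o(t^{3/2}). \tag{14}$$

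Let $I$ be the index set from Lemma 2 a), and put

$$V:=\{w\in\mathbb R^{1+n}\mid\ell_i(w)=0\text{ for all }i\in I\}.$$

Then $z(t):=(1,u(t))$ is a bounded Puiseux curve in $V$. Every $w\in V$ with $\|w\|\le1$ can be written as $w=\lambda z(t)+(0,v)$, where $|\lambda|\le1$, $v\in L_\Omega(u(t))$, and $\|v\|\le1+\|u(t)\|$. By (5), with $u=u(t)$,

$$T(z,z,w)=\lambda F(u)+\tfrac13F'(u)v,\qquad T(z,w,w)=\lambda^2F(u)+\tfrac23\lambda F'(u)v+\tfrac16F''(u)[v,v].$$

Thus, (14) implies (6) for the restriction of $T$ to $V$.

Lemma 3 now gives $F(u(t))=o(t^3)$ and $F(u_{\le1}(t))=0$. By Lemma 2 b), $u_{\le1}(t)$ lies in $\Omega$, and hence in $U$, for small $t>0$. Therefore,

$$\operatorname{dist}[u(t),U]\le\|u_{>1}(t)\|=o(t).$$

So $\varphi(u(t))=o(t^3)$, which contradicts the choice of the parametrization. □

### 3.2 An Error Bound of Order 7/2

To pass from (13) to an error bound, we move to a nearby point where $g$ and $h$ are small. This is the idea of the smooth variational principle [5]. For earlier second-order conditions for error bounds, see [11].

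**Theorem 2** *Let $F$ be a cubic and $\Omega$ a polyhedron. Then, for every $u^*\in U$, there are $c,\varepsilon>0$ such that*

$$c\,\operatorname{dist}[u,U]^{7/2}\le|F(u)|\quad\text{for all }u\in\Omega\cap(u^*+\varepsilon\mathbb B).$$

*Proof* Choose $C>0$ and $\varepsilon\in(0,1]$ such that Theorem 1 applies to both $F$ and $-F$ on $u^*+2\varepsilon\mathbb B$. Take $u\in\Omega\cap(u^*+\varepsilon\mathbb B)$ with $u\notin U$. By symmetry, we may assume that $\eta:=F(u)>0$. Put $\delta:=\operatorname{dist}[u,U]\in(0,\varepsilon]$.

The compact convex set $W:=\Omega\cap(u+\frac\delta2\mathbb B)$ contains $u$ and does not meet $U$. Hence, $F>0$ on $W$. Let $\bar u$ minimize

$$x\mapsto F(x)+\frac{4\eta}{\delta^2}\|x-u\|^2$$

over $W$. The minimal value is at most $\eta$, so $\|\bar u-u\|<\delta/2$. Thus, $\bar u$ is a local minimizer of this function on $\bar u+L_\Omega(\bar u)$. The first- and second-order necessary conditions give

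$$g(\bar u)\le\frac{4\eta}{\delta},\qquad h(\bar u)\le\frac{8\eta}{\delta^2}.$$

Moreover, $\bar u\in u^*+2\varepsilon\mathbb B$ and $\operatorname{dist}[\bar u,U]\ge\delta/2$. Therefore, (13) yields

$$\Big(\frac\delta2\Big)^3\le C\left(\Big(\frac{4\eta}{\delta}\Big)^{4/3}+\Big(\frac{8\eta}{\delta^2}\Big)^2\right).$$

Consequently, $\eta\ge c\,\delta^{13/4}$ or $\eta\ge c\,\delta^{7/2}$, with $c>0$ depending only on $C$. Since $\delta\le1$, the latter inequality holds in both cases. □

The order 7/2 is needed even without constraints.

**Theorem 3** *Let $\Omega:=\mathbb R^6$ and*

$$F(u):=u_6^2-2u_1u_5u_6+2u_2u_5^2-u_2u_4u_6+u_3^2u_6-2u_3u_4u_5+u_4^3. \tag{15}$$

*Then there is $\delta>0$ such that the curve $u(t):=(t,\ t^2+t^4,\ t^3,\ t^4,\ t^5,\ t^6)$ satisfies*

$$F(u(t))=t^{14}\qquad\text{and}\qquad\operatorname{dist}[u(t),U]\ge\delta t^4 \tag{16}$$

*for all small $t>0$. In particular, (2) fails at $u^*=0$ for every $\alpha<7/2$.*

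*Proof* In each monomial of (15), the indices add up to $12$, so that

$$F(tx_1,t^2x_2,\dots,t^6x_6)=t^{12}F(x). \tag{17}$$

At $e:=(1,\dots,1)$, we have $F(e)=0$ and $F'(e)=(-2,1,0,0,0,0)$. Since $F$ is affine in its second argument, $F(u(t))=t^{14}$ follows.

The Hessian of $F$ at $e$ with respect to $(x_4,x_5,x_6)$ is

$$\begin{pmatrix}6&-2&-1\\-2&4&-2\\-1&-2&2\end{pmatrix}.$$

Its leading principal minors are $6$, $20$, and $4$, so it is positive definite. Write $\xi:=(x_1,x_2,x_3)$ and $\bar\xi:=(1,1,1)$. By continuity and the implicit function theorem, there is an open convex neighborhood $W$ of $(1,1,1)$ with the following property. For $\xi$ near $\bar\xi$, the function $F(\xi,\cdot)$ is strictly convex on $W$ and has a minimizer in $W$ that depends smoothly on $\xi$. The minimal value $\psi(\xi)$ satisfies $\psi(\bar\xi)=0$ and $\psi'(\bar\xi)=(-2,1,0)$. Hence, for some $K>0$ and all $\xi$ near $\bar\xi$,

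$$\psi(\xi)\ge-2(x_1-1)+(x_2-1)-K\|\xi-\bar\xi\|^2. \tag{18}$$

For $(\xi,x_4)$ near $(1,1,1,1)$, the function $F(\xi,x_4,\cdot,\cdot)$ is a strictly convex quadratic. Its global minimizer is close to $(1,1)$ and, together with $x_4$, gives a point of $W$. Thus, there is $\delta>0$ with $\delta+K\delta^2\le1/2$ such that

$$F(x)\ge\psi(\xi)\quad\text{for all }\xi\text{ near }\bar\xi,\ |x_4-1|\le\delta,\text{ and }(x_5,x_6)\in\mathbb R^2. \tag{19}$$

Now let $\|v-u(t)\|\le\delta t^4$, and put $x_i:=v_i/t^i$. Then

$$|x_1-1|\le\delta t^3,\qquad|x_2-1-t^2|\le\delta t^2,\qquad|x_3-1|\le\delta t,\qquad|x_4-1|\le\delta.$$

By (17)–(19), uniformly in such $v$,

$$t^{-12}F(v)\ge(1-\delta-K\delta^2)t^2-O(t^3)>0$$

for small $t>0$. So $v\notin U$, which proves (16). If (2) holds at the origin, then (16) forces $4\alpha\ge14$. □

Adding variables on which $F$ does not depend gives the same conclusion for every $n\ge6$.

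### 3.3 An Error Bound of Order 3 for Nonnegative Cubics

We turn to the second choice of $f$ in the introduction. Here the order is smaller, and one constant serves for the whole polyhedron, even if it is unbounded. We do not assume that $U$ is nonempty.

**Theorem 4** *Let $F$ be a cubic that is nonnegative on a polyhedron $\Omega$. Then there is $c>0$ such that*

$$c\,\min\{1,\operatorname{dist}[u,U]\}^3\le F(u)\quad\text{for all }u\in\Omega. \tag{20}$$

*Proof* Put $\varphi(u):=\min\{1,\operatorname{dist}[u,U]\}$, and assume that the assertion is false. By Lemma 1, there is a possibly unbounded Puiseux curve $u(\cdot)$ in $\Omega$ with $F(u(t))<t\,\varphi(u(t))^3$. Moreover, $\varphi(u(t))/t^\rho$ has a finite positive limit for some $\rho\ge0$. In particular,

$$F(u(t))=o(t^{3\rho}). \tag{21}$$

Write $(1,u(t))=\sum_{p\in E}t^pz_p$. For small $t>0$, the truncation $u_{\le\rho}(t)$ lies in $\Omega$ by Lemma 2 b). It does not lie in $U$, because its distance from $u(t)$ is $o(t^\rho)$. Hence, $F(u_{\le\rho}(t))\ne0$, so that $T(z_p,z_q,z_r)\ne0$ for some $p,q,r\le\rho$. Therefore,

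$$M:=\min\{p+q+r\mid T(z_p,z_q,z_r)\ne0\}\le3\rho. \tag{22}$$

Let $E'\subset E$ be a finite set containing all exponents that occur in triples with sum $M$. Consider the cubic form

$$G(\theta):=\sum_{p+q+r=M}T(z_p,z_q,z_r)\,\theta_p\theta_q\theta_r,\qquad\theta\in\mathbb R^{E'}.$$

By the definition of $M$ and the symmetry of $T$, it is not the zero polynomial.

Take $\theta$ in the open positive orthant, set $\theta_p:=1$ for $p\in E\setminus E'$, and put $z^\theta(t):=\sum_p\theta_pt^pz_p$. Lemma 2 c) and the nonnegativity of $F$ on $\Omega$ give

$$0\le T(z^\theta,z^\theta,z^\theta)=G(\theta)t^M+o(t^M).$$

Thus, $G\ge0$ on the open positive orthant. For $\theta=(1,\dots,1)$, the same expansion together with (21) and (22) shows that $G(1,\dots,1)=0$.

Let $Z$ be the set of zeros of $G$ in the open positive orthant. All its points are unconstrained local minimizers of $G$. On the line through two of them, $G$ is a polynomial of degree at most three with two double roots, and therefore vanishes identically. Hence, $Z$ is convex (cf. [1]). It is also closed under multiplication by positive numbers.

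Finally, $Z$ contains $(s^p)_{p\in E'}$ for every $s>0$, since the value of $G$ at this point is $s^MG(1,\dots,1)$. These vectors span $\mathbb R^{E'}$, because the functions $s\mapsto s^p$ are linearly independent. So $Z$ has interior points, and $G$ is the zero polynomial, a contradiction. □

**Remark 1** Let $f_0$ be a cubic with finite infimum $f_*$ on a polyhedron $\Omega$, and apply Theorem 4 to $F=f_0-f_*$. If $U$ were empty, (20) would give $f_0\ge f_*+c$ on $\Omega$. Thus, the infimum is attained, which recovers the theorem of [2, 14]. In addition, (20) shows that the distance from every minimizing sequence to $U$ tends to zero.

The order 3 cannot be lowered, as $F(u)=u^3$ on $\mathbb R_+$ shows. Nor can the cap in (20) be removed. For $F(u)=u_1+(1-u_1)u_2$ on $[0,1]\times\mathbb R_+$, we have $U=\{0\}$, while $F(1,u_2)=1$ for all $u_2\ge0$.

## 4 Consequences and Discussion of the Assumptions

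We begin with a consequence for functions that need not be polynomials. At an isolated solution of a smooth equation on a polyhedron, the criterion in [9] says that an error bound of order 1 holds precisely when the solution is also isolated for the linearized constrained equation. For a scalar equation, Theorem 4 gives the same principle at order 3.

**Corollary 1** *Let $\Omega$ be a polyhedron, and let $F:\mathbb R^n\to\mathbb R$ be any function that is three times differentiable at $u^*\in\Omega$, with $F(u^*)=0$. Let $P$ be its third-order Taylor polynomial at $u^*$. Then the following statements are equivalent:*

a) *There are $c,\varepsilon>0$ with $c\|u-u^*\|^3\le|F(u)|$ for all $u\in\Omega\cap(u^*+\varepsilon\mathbb B)$.*

b) *The point $u^*$ is isolated in $P^{-1}(0)\cap\Omega$.*

*Moreover, if $u^*$ is a strict local minimizer of $P$ on $\Omega$, then it is a strict local minimizer of $F$ on $\Omega$.*

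*Proof* We have $F(u)-P(u)=o(\|u-u^*\|^3)$ as $u\to u^*$. Hence, a) holds for $F$ if and only if it holds for $P$, and in that case $F$ and $P$ have the same sign on $\Omega$ near $u^*$. It therefore suffices to show that b) implies a) for $P$.

Choose a closed cube $Q$ centered at $u^*$, of diameter at most $1$, such that $u^*$ is the only zero of $P$ in $\Omega\cap Q$. The coordinate hyperplanes through $u^*$ cut $\Omega\cap Q$ into finitely many polyhedra, each having $u^*$ as an extreme point. Removing $u^*$ from such a polyhedron leaves a convex set, on which $P$ has constant sign. Now apply Theorem 4 to $P$ or $-P$ on each of these polyhedra. □

The principle fails at order 4. The polynomial $P(u):=(u_2-u_1^2)^2+u_2^4$ has a strict minimum at the origin. It is the fourth-order Taylor polynomial of $P(u)-u_1^8$, which vanishes on the parabola $u_2=u_1^2$.

Theorem 2 also covers one cubic inequality $F(u)\le0$ on a polyhedron. Apply it to the equation $F(u)+s=0$ on $\Omega\times\mathbb R_+$, and take $s=\max\{-F(u),0\}$. This shows that $\max\{F,0\}$ provides a local $\Omega$-error bound of order 7/2 at every solution of the inequality.

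Explicit error bounds are often deduced from a gradient inequality $|F|^\vartheta\le C\|F'\|$, which gives the order $1/(1-\vartheta)$, see [7, 16]. For cubics, this route cannot give a dimension-independent order. In particular, the second-order term in (13) is essential.

**Example 1** For $k\ge2$, consider the cubic

$$F(x,y):=x_k^3+\sum_{i=1}^{k-1}y_i(x_{i+1}-x_i^2)$$

on $\mathbb R^k\times\mathbb R^{k-1}$. Put $x_i:=t^{2^{i-1}}$, $y_{k-1}:=-3x_k^2$, and $y_{i-1}:=2x_iy_i$ for $i=k-1,\dots,2$. Along this curve, $F=t^m$ with $m:=3\cdot2^{k-1}$, and all partial derivatives vanish except the one with respect to $x_1$. By the chain rule, $\|F'\|=mt^{m-1}$. Thus, a gradient inequality near the origin requires $\vartheta\ge1-1/m$.

By (3), the degree in Theorems 2 and 4 cannot be raised. The next example shows that polyhedrality of $\Omega$ cannot be weakened to convexity, and that a second nonlinear equation cannot be admitted.

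**Example 2** Take variables $x\in\mathbb R^k$, $s\in\mathbb R$, and $y_{ij}\in\mathbb R$ for $1\le i<j\le k$. Define

$$F:=s^2-\|x\|^4+\sum_{i=1}^{k-1}(x_{i+1}-x_i^2)^2+x_k^4+2\sum_{i<j}(y_{ij}-x_ix_j)^2.$$

The quartic terms cancel, so $F$ is a cubic. It is nonnegative on the convex set $\Omega$ given by $s\ge\|x\|^2$, and its only zero in $\Omega$ is the origin. At the points

$$x_i=t^{2^{i-1}},\qquad y_{ij}=x_ix_j,\qquad s=\|x\|^2,$$

we have $F=t^{2^{k+1}}$, while the distance to the origin is at least $t$. Hence, (2) requires $\alpha\ge2^{k+1}$. The same curve gives the same conclusion for the unconstrained system $F=0$, $s-\|x\|^2=0$.

Finally, without the sign condition, no global estimate of the form (20) holds in general, whatever the exponent.

**Example 3** Let $\widetilde F$ be the cubic form on $\mathbb R^7$ obtained from (15) by replacing $u_6^2$ with $u_0u_6^2$. Put $z(t):=(1,u(t))$, with $u(t)$ as in Theorem 3. Suppose that $(\lambda,v)$ is a zero of $\widetilde F$ within distance $\delta't^4$ of $z(t)$. For small $t$, the point $v/\lambda$ is then a zero of (15) within distance $2\delta't^4$ of $u(t)$. By (16), this is impossible for $\delta'=\delta/4$. Consequently, the points $t^{-4}z(t)$ keep a distance of at least $\delta/4$ from $\widetilde F^{-1}(0)$, although $\widetilde F(t^{-4}z(t))=t^2\to0$.

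## 5 Application to Piecewise Cubic Equations

In [9, Section 5], error bounds for nonsmooth equations are assembled from error bounds for their pieces, under a noncriticality condition on each active piece. For cubic pieces on polyhedra, Hölderian bounds need no such condition. For piecewise quadratic functions, see [18].

Let $\Omega=\Omega^1\cup\dots\cup\Omega^J$ be a finite union of nonempty polyhedra. We call $F:\mathbb R^n\to\mathbb R$ *piecewise cubic* with respect to this union if it coincides with a cubic on each $\Omega^j$. As before, $U:=F^{-1}(0)\cap\Omega$.

**Corollary 2** *Let $\Omega$ and $F$ be as just described. Then the following statements hold:*

a) *The function $|F|$ provides a local $\Omega$-error bound of order $7/2$ at every $u^*\in U$.*

b) *If $F\ge0$ on $\Omega$, then (20) holds for some $c>0$.*

*Proof* For each $j$, we have $\operatorname{dist}[u,U]\le\operatorname{dist}[u,U\cap\Omega^j]$. A sufficiently small ball around $u^*$ meets only those $\Omega^j$ that contain $u^*$. Applying Theorem 2 on these polyhedra proves a). Applying Theorem 4 on every $\Omega^j$ proves b). □

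It matters that the pieces are polyhedra. The maximum of $|u_{i+1}-u_i^2|$, $i=1,\dots,n-1$, and $u_n^2$ is a continuous selection of quadratic functions, but the curve used for (3) shows that it requires $\alpha\ge2^n$.

Corollary 2 covers the minimization of a cubic subject to affine complementarity constraints. Such constraints can also be moved into the residual.

**Corollary 3** *Let $F$ be a cubic, and let $a,b:\mathbb R^n\to\mathbb R^m$ be affine. Define*

$$f(u):=|F(u)|+\|\min\{a(u),b(u)\}\|,$$

*where the minimum is taken componentwise, and put $U:=f^{-1}(0)$. Then $f$ provides a local $\mathbb R^n$-error bound of order $7/2$ at every $u^*\in U$.*

*Proof* The set $\Omega:=\{u\mid\min\{a(u),b(u)\}=0\}$ is a finite union of polyhedra. By Robinson's theorem [20], the norm of a piecewise affine mapping provides a local error bound of order 1 at each of its zeros. Hence, for some $C>0$ and every $u$ near $u^*$, there is $v\in\Omega$ with $\|u-v\|\le Cf(u)$.

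In particular, $v\to u^*$ as $u\to u^*$. Since $F$ is locally Lipschitz continuous, $|F(v)|\le C'f(u)$ for some $C'>0$. Corollary 2 a) now gives, for some $c>0$,

$$\operatorname{dist}[u,U]\le\|u-v\|+\operatorname{dist}[v,U]\le Cf(u)+\big(C'f(u)/c\big)^{2/7}.$$

As $f(u)\le1$ near $u^*$, the assertion follows. □
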